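# A Rate-Optimal Stochastic Gradient Descent Algorithm for Global Optimization without Prior Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engquist, Ren and Yang proved that gradient descent with a two-stage, state-dependent noise converges to the global minimizer of a nonconvex function at an algebraic rate. Their exponent in probability is below $1/64$, and their parameters are computed from the volumes of the sublevel sets of the objective. We show that the same iteration converges much faster with parameters that do not depend on the objective at all. The cutoff between the two stages is made to rise, and it drops only at rare random times. For any prescribed $\beta\in(0,1)$ and all large $n$, the $n$th iterate is then within $\exp(-n^{1-\beta})$ of a global minimizer with probability at least $1-n^{-\beta}$. More generally, we give a necessary and sufficient condition for a pair of rates, in space and in probability, to be attainable. Necessity is proved on a class of domains that includes all balls and boxes in dimension at least two, even for parameters adapted to all observed function values. We also determine the exact exponent for the original choice of parameters.

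## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a nonconvex function with gradient $G$. Gradient descent can be trapped by any of its local minima. The classical remedy is to add Gaussian noise,

$$X_{n+1}=X_n-\eta_nG(X_n)+\sigma_n\psi_n, \tag{1.1}$$

and to lower the temperature logarithmically [7, 8]. The iterates then concentrate at the global minimizer, but on a spatial scale that shrinks only logarithmically.

Engquist, Ren and Yang [5] let the noise depend on the current function value. In the version of their AdaVar algorithm that they analyze, an iterate with $f(X_n)\le f_n$ takes the step (1.1). An iterate above the cutoff $f_n$ is replaced by a uniform sample from the search domain. If $b_1I\preceq\nabla^2f\preceq b_2I$ near the unique global minimizer $x^*$, their main theorem gives

$$\mathbb P\big(|X_n-x^*|>\mathfrak c_1n^{-\alpha/d}\big)\le \mathfrak c_2\,n^{-(\alpha^*-\alpha)/2},\qquad 0<\alpha<\alpha^*\le\tfrac1{32}(b_1/b_2)^3. \tag{1.2}$$

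Two questions remain. First, the cutoffs must decrease to the unknown minimum value, at a speed dictated by the unknown volumes of the sublevel sets. Is this information needed? Second, the exponent in probability is below $1/64$, while the lower bound in [5] excludes only exponents above $1$. What is the true rate?

We answer both questions for the same discrete iteration. Given an accuracy $r_n$ and a failure probability $a_n$, suppose that

$$\frac{\log(1/r_n)}{n}\to0\qquad\text{and}\qquad\sum_{\log(1/a_n)\le m\le n}\frac{a_m}{\log(1/a_n)+\log(1/r_m)}\to\infty. \tag{1.3}$$

Then one choice of parameters, independent of $f$ and $d$, achieves $\mathbb P(|X_n-x^*|>r_n)\le a_n$ for all large $n$ (Theorem 2.1). If (1.3) fails, no rule based on the observed function values achieves this for every $f$ (Theorem 2.3). The gain cannot come from a better analysis of the parameters in [5]: we compute their exact exponent, and it is always below $1/2$ (Theorem 2.5).

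The idea is to move the cutoff in the opposite direction. While it lies below the minimum value, every step is a restart. As it rises slowly past that value, the first point to be accepted is very likely to be nearly optimal. From then on the function value falls and the cutoff rises, so the iterate stays. The sweep must be repeated ever more slowly, and we randomize its starting times so that any given $n$ is unlikely to fall inside one.

Other fast global methods use additional information or additional memory. With the minimum value known, a derivative-free diffusion converges algebraically, with a proved exponent below $1/2$ [6], and the "fraudulent" diffusions of [1] converge almost surely. It is also observed in [5] that the noise can be switched off if a sublevel set inside the convex region is known. Dong and Tong [4] obtain linear convergence by exchanging positions between a gradient sequence and a Langevin sequence. Kontoyiannis and Meyn [12] obtain nearly the same dependence on accuracy and confidence by storing the best state seen. In these last two methods, exploration does not displace the reported point. Here, as in [5], a single sequence must both explore and converge, and it cannot return to a stored point.

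Several ingredients have precedents. Non-monotone thresholds appear as a heuristic in [9], noise switched on at random times in [2], and restart schedules independent of the instance in [13]. We place the sweeps by Madow's systematic sampling [14]. The lower bound borrows the conditionally independent coupling used in entropy proofs of Sidorenko-type inequalities [15].

Section 2 states the results. Section 3 proves the main theorem, and Section 4 proves its converse. Section 5 treats the original parameters, and Section 6 lists what remains open.

## 2. Statement of Main Result

Let $\mathfrak X\subset\mathbb R^d$ be a compact search domain with nonempty interior. The iteration of [5] is

$$X_{n+1}=\begin{cases}X_n-\eta_nG(X_n)+\sigma_n\psi_n,& X_n\in\Omega_n:=\{f\le f_n\},\\ \phi_n,& X_n\notin\Omega_n,\end{cases}\qquad n\ge1. \tag{2.1}$$

Here $\psi_n\sim\mathcal N(0,I)$, $\phi_n$ is uniform on $\mathfrak X$, and these variables are independent of each other and of $X_1$. We call the two cases a *gradient step* and a *restart*.

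We take $f\in C^1(\mathbb R^d)$ and make the following assumptions.

- **A1** The function $f$ attains its global minimum $\mathfrak f^*$ at some interior point of $\mathfrak X$. For some $\delta>0$, the set $\mathcal K=\{f\le\mathfrak f^*+\delta\}$ is compact and $G$ is Lipschitz on a neighborhood of $\mathcal K$.
- **A2** For some $b_1>0$, we have $|G|^2\ge2b_1(f-\mathfrak f^*)$ on $\mathcal K$.

The set $\mathcal M$ of global minimizers need not be a single point. The setting of [5] is the following stronger one, which implies A1–A2 for small $\delta$.

- **A3** There is a unique global minimizer $x^*$. On an open neighborhood of $x^*$ contained in $\mathfrak X$, $f$ is $C^2$ and $0\prec b_1I\preceq\nabla^2f\preceq b_2I$. Some sublevel set of positive volume lies in $\mathfrak X$.

Throughout, $\{a_n\}$ and $\{r_n\}$ are nonincreasing sequences in $(0,1)$ with limit zero. We write

$$u_n=\log\frac1{a_n},\qquad \ell_n=\log\frac1{r_n},\qquad A_n=\sum_{m=1}^na_m,\qquad S_n=\sum_{u_n\le m\le n}\frac{a_m}{u_n+\ell_m}.$$

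Condition (1.3), which is insensitive to finitely many terms, becomes

$$\ell_n=o(n)\qquad\text{and}\qquad S_n\to\infty. \tag{2.2}$$

The parameters are built from two nondecreasing, unbounded sequences $L_n,w_n\ge1$. Put

$$p_m=\frac{a_{2m}}{10\,w_{2m}^2L_{2m}},\qquad m_n=\min\{m\ge1:L_m\ge u_n\}.$$

We require

$$L_n\ge\ell_n,\qquad w_n^2L_n=o(n),\qquad \sum_{m=m_n}^np_m\ge1\ \text{ for all large }n. \tag{2.3}$$

Lemma 3.1 constructs such sequences whenever (2.2) holds. The iteration is then determined as follows.

- **B1** The step size is $\eta_n=1/w_n$.
- **B2** The noise level is any deterministic sequence with $0\le\sigma_n\le r_{2n}^2/n^2$.
- **B3** Draw one number $U$ uniformly from $[0,1]$, independently of everything else. Call $m$ a *drop time* if $\lfloor U+p_1+\dots+p_m\rfloor>\lfloor U+p_1+\dots+p_{m-1}\rfloor$. Let $\tau=\tau(n)$ be the last drop time not exceeding $n$, with $\tau=1$ if there is none. The cutoff is
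$$f_n=-w_\tau+\frac{n-\tau}{w_\tau L_\tau}.$$

Nothing in B1–B3 depends on $f$, $\mathfrak X$, $d$ or the iterates. For example, if $a_n=n^{-\beta}$ and $r_n=\exp(-n^\gamma)$ with $\beta+\gamma<1$, one may take $L_n=n^\gamma$ and $w_n=n^{(1-\beta-\gamma)/2}$. Then $p_m=1/(20m)$, so the drop times form roughly a geometric progression with a random phase.

**Theorem 2.1.** *Suppose that (2.2) holds, and let $\{X_n\}$ follow (2.1) with B1–B3. For every $d\ge1$, every $\mathfrak X$ and every $f$ satisfying A1–A2, there is $n_0$, independent of $X_1$, such that*

$$\mathbb P\big(\operatorname{dist}(X_n,\mathcal M)>r_n\big)\le a_n\qquad\text{for all }n\ge n_0. \tag{2.4}$$

The probability in (2.4) includes the draw of $U$.

**Remark 2.2.** The proof gives three further statements; see Section 3.3.

1. Under A1 alone, $\mathbb P(f(X_n)>\mathfrak f^*+\epsilon)\le a_n$ for every $\epsilon>0$ and all large $n$.
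2. Under A3, B1 may be replaced by the constant step $0<\eta<2/b_2$ used in [5].
3. The exploration property of [5] is retained: each subset of $\mathfrak X$ of positive measure is visited almost surely.

For the converse we allow much more freedom. A *schedule* is any rule that chooses $\eta_n\in[0,\bar\eta]$, $\sigma_n\ge0$ and $f_n\in\mathbb R$ as measurable functions of an independent random seed $U$ and of the values $f(X_1),\dots,f(X_n)$. Here $\bar\eta>0$ is an arbitrary constant. This includes B1–B3, and also cutoffs based on running minima or on the running medians used in the experiments of [5].

We call $\mathfrak X$ *symmetric* if $d\ge2$ and, in some orthonormal coordinates centered at an interior point, it is invariant under $(x_1,x_2,x_3,\dots,x_d)\mapsto(-x_1,-x_2,x_3,\dots,x_d)$. Balls, ellipsoids and boxes are symmetric.

**Theorem 2.3.** *Let $\mathfrak X$ be symmetric, let $X_1$ be uniform on $\mathfrak X$, and fix a schedule.*

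1. *If (2.4) holds for every $f\in C^\infty$ satisfying A3, with $n_0$ depending on $f$, then (2.2) holds.*
2. *If only $\mathbb P(|X_n-x^*|>\epsilon)=O(a_n)$ for every such $f$ and every $\epsilon>0$, with constants depending on both, then $A_n/u_n\to\infty$.*

We say that a bound is *attainable* if one schedule achieves it, for all large $n$, for every $f$ satisfying A3.

**Corollary 2.4.** *In the setting of Theorem 2.3, the following hold.*

1. *For $\beta,\gamma>0$, the bound $\mathbb P(|X_n-x^*|>e^{-n^\gamma})\le n^{-\beta}$ is attainable if and only if $\beta+\gamma\le1$.*
2. *For any $\omega_n\to\infty$, the bound $\mathbb P(|X_n-x^*|>n^{-K})\le\omega_n/n$ is attainable for all $K>0$ at once.*
3. *No schedule gives $\mathbb P(|X_n-x^*|>\epsilon)=O(1/n)$ for every $f$ satisfying A3 and every $\epsilon>0$.*

*The positive statements hold on every domain and in every dimension.*

*Proof.* If $\beta+\gamma\le1$ and $n$ is large, the terms of $S_n$ with $m\ge\sqrt n$ are at least $1/(2m)$, so (2.2) holds. If $\beta+\gamma>1$, then $S_n\le\sum_mm^{-\beta-\gamma}$ is bounded. This proves part 1.

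For part 2, we may decrease $\omega_n$ so that it is nondecreasing and $\omega_n/\sqrt n$ is nonincreasing. Take $a_n=\omega_n/n$ and $\ell_n=\sqrt{\omega_n}\log n$. The terms of $S_n$ with $m\ge\sqrt n$ are at least $\sqrt{\omega_m}/(2m\log n)$, so $S_n\to\infty$.

Part 3 follows from Theorem 2.3(2), since $A_n/u_n\to1$ for $a_n=1/(n+1)$. ∎

Finally, consider the parameters of [5]. With $c_0$ the radius of a ball of unit volume, they are

$$\eta_n=\eta\in(0,2/b_2),\qquad |\Omega_{n+1}|=|\Omega_1|\,n^{-\alpha}>0,\qquad \sigma_n=\frac{c_0|\Omega_n|^{1/d}}{\sqrt{\log n}}\quad(n\ge2). \tag{2.5}$$

**Theorem 2.5.** *Assume A3 and (2.5) with $0<\alpha<1$. Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $\nabla^2f(x^*)$, and set*

$$\alpha_c=\tfrac12\,\eta\,(2-\eta\mu_d)\,(\mu_1\cdots\mu_d)^{1/d}.$$

1. *If $\alpha<\alpha_c$, then for $\mathfrak c$ large enough and $\epsilon$ small enough, both $\mathbb P(|X_n-x^*|>\mathfrak c\,n^{-\alpha/d})$ and $\mathbb P(|X_n-x^*|>\epsilon)$ are of the form $n^{\alpha-\alpha_c+o(1)}$.*
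2. *If $\alpha>\alpha_c$, the law of $X_n$ converges in total variation to the uniform law on $\mathfrak X$.*

The constant in (1.2) is $\alpha^*=\frac1{32}(\eta b_2(2-\eta b_2))^2(b_1/b_2)^3$. Since $b_1\le\mu_i\le b_2$, we have $16(b_2/b_1)^2\alpha^*\le\alpha_c\le1/2$.

## 3. Convergence Proof

The proof of Theorem 2.1 rests on two properties. Section 3.1 shows that the last drop before time $n$ is never too old and is seldom too recent. Section 3.2 shows that, outside these two cases, the iterate is close to $\mathcal M$ with very high probability. Section 3.3 combines them.

### 3.1. Property One: Drops Are Rare but Never Overdue

**Lemma 3.1.** *If (2.2) holds, there are nondecreasing, unbounded sequences $L_n,w_n\ge1$ satisfying (2.3).*

*Proof.* Take $L_n=1+\ell_n+A_n$, which is $o(n)$. We first show that

$$T_n:=\sum_{m=m_n}^n\frac{a_m}{L_m}\to\infty.$$

Fix $n$ with $u_n\ge1$ and $S_n>1$. Put $s_m=a_m/(u_n+\ell_m)\le1$ and $\Sigma_m=\sum_{k=m_n}^ms_k$. The definition of $m_n$ gives $A_{m_n-1}<u_n$. Hence the indices $m<m_n$ contribute at most $1$ to $S_n$, and $\Sigma_n\ge S_n-1$.

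For $m\ge m_n$ we also have $A_m\le u_n+(u_n+\ell_m)\Sigma_m$, so

$$L_m\le(u_n+\ell_m)(2+\Sigma_m)\le(u_n+\ell_m)(3+\Sigma_{m-1}).$$

Therefore

$$T_n\ge\sum_{m=m_n}^n\frac{s_m}{3+\Sigma_{m-1}}\ge\sum_{m=m_n}^n\log\frac{3+\Sigma_m}{3+\Sigma_{m-1}}\ge\log\frac{2+S_n}3\to\infty.$$

Now let $w_n\ge1$ increase to infinity so slowly that $w_n^2L_n=o(n)$ and $w_{2n}^2=o(T_n)$. The ratio $a_m/L_m$ is nonincreasing. It is at most $1/m$ because $A_m\ge ma_m$, so its sum over $m_n\le m<2m_n$ is at most $1$. It follows that

$$\sum_{m=m_n}^np_m\ge\frac1{20w_{2n}^2}\sum_{m=2m_n}^{2n}\frac{a_m}{L_m}\ge\frac{T_n-1}{20w_{2n}^2}\to\infty.\qquad∎$$

**Lemma 3.2.** *For all large $n$, we have $\tau(n)\ge m_n$ for every value of $U$, and*

$$\mathbb P\big(\tau(n)>n-4w_n^2L_n\big)\le a_n/2.$$

*Proof.* By (2.3), the sum $U+p_1+\dots+p_m$ grows by at least $1$ between $m=m_n-1$ and $m=n$. Thus $[m_n,n]$ contains a drop time.

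Each $m$ is a drop time with probability exactly $p_m$. The interval $(n-4w_n^2L_n,\,n]$ contains at most $5w_n^2L_n$ integers. For large $n$, each of them satisfies $2m\ge n$, and hence $p_m\le a_n/(10w_n^2L_n)$. A union bound gives the claim. ∎

### 3.2. Property Two: A Rising Cutoff Captures the Iterate

We use two standard facts. By A1 and the descent lemma, there is a constant $C$ such that, for all large $k$ and all sufficiently small $e\in\mathbb R^d$,

$$f\big(x-\eta_kG(x)+e\big)\le f(x)-\frac{|G(x)|^2}{2w_k}+C|e|,\qquad x\in\mathcal K. \tag{3.1}$$

Next, A2 implies quadratic growth (compare [11]):

$$\operatorname{dist}(x,\mathcal M)^2\le\frac2{b_1}\big(f(x)-\mathfrak f^*\big),\qquad x\in\mathcal K. \tag{3.2}$$

Indeed, the gradient flow from $x$ stays in $\mathcal K$, drives $f$ to $\mathfrak f^*$, and satisfies $-\frac d{dt}\sqrt{f-\mathfrak f^*}\ge\sqrt{b_1/2}\,|\dot x|$. Integrating this inequality bounds the length of the trajectory.

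**Lemma 3.3.** *Under A1–A2 there are $c>0$ and $\tau_0$ with the following property. On the event that $\tau=\tau(n)$ satisfies $\tau_0\le\tau\le n-4w_n^2L_n$,*

$$\mathbb P\big(\operatorname{dist}(X_n,\mathcal M)>r_n\mid U\big)\le\exp(-c\,w_\tau L_\tau).$$

*Proof.* Fix $U$, so that the cutoffs are deterministic. We enlarge $\tau_0$ when needed, which also makes $n$ large.

*Step 1: acceptance at a low level.* Let

$$J=\{k\in[\tau,n]:\ \mathfrak f^*+\delta/4\le f_k\le\mathfrak f^*+\delta/2\}.$$

The cutoff climbs from $-w_\tau$ to $w_\tau$ in time $2w_\tau^2L_\tau$. Once $w_\tau\ge|\mathfrak f^*|+\delta$, the set $J$ therefore consists of at least $\delta w_\tau L_\tau/4-1$ consecutive integers, none larger than $n-2w_n^2L_n$.

By A1, $q=\mathbb P(f(\phi_1)\le\mathfrak f^*+\delta/4)$ is positive. Suppose that $f(X_k)>f_k$ for every $k\in J$. Then $X_{k+1}=\phi_k$ and $f(\phi_k)>\mathfrak f^*+\delta/4$ whenever $k,k+1\in J$. This has probability at most

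$$(1-q)^{|J|-1}\le\exp\big(2-q\delta w_\tau L_\tau/4\big). \tag{3.3}$$

Moreover, $\mathbb E\,e^{|\psi_k|^2/4}=2^{d/2}$ gives

$$\mathbb P\big(|\psi_k|>\sqrt k\text{ for some }k\ge\tau\big)\le5\cdot2^{d/2}e^{-\tau/4}. \tag{3.4}$$

Since $\tau\ge w_\tau L_\tau$ for large $\tau$, the sum of (3.3) and (3.4) is at most $\exp(-cw_\tau L_\tau)$ for a suitable $c>0$. From now on we exclude both events. Thus there is $k_0\in J$ with $f(X_{k_0})\le f_{k_0}\le\mathfrak f^*+\delta/2$, and by B2,

$$|\sigma_k\psi_k|\le r_{2k}^2\,k^{-3/2},\qquad k\ge\tau.$$

*Step 2: no further restart.* We claim that for $k_0\le k\le n$,

$$f(X_k)\le f_k\qquad\text{and}\qquad f(X_k)\le\mathfrak f^*+\frac\delta2+C\sum_{j=k_0}^{k-1}j^{-3/2}. \tag{3.5}$$

This holds at $k=k_0$. Suppose it holds at some $k<n$. The first inequality says that step $k$ is a gradient step. For large $\tau_0$, the second gives $X_k\in\mathcal K$. By (3.1), the function value increases by at most $Ck^{-3/2}$. The cutoff increases by $1/(w_\tau L_\tau)\ge1/\tau\ge Ck^{-3/2}$. Hence (3.5) holds at $k+1$.

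*Step 3: contraction.* Put $\Delta_k=f(X_k)-\mathfrak f^*$, which lies in $[0,\delta]$ for $k_0\le k\le n$. By (3.1) and A2,

$$\Delta_{k+1}\le e^{-b_1/w_n}\Delta_k+Cr_{2k}^2\,k^{-3/2},\qquad k_0\le k<n.$$

We iterate this over the last $\lceil w_n^2L_n\rceil$ steps before time $n$. All of them have $k\ge k_0$ and $2k\ge n$. Using $L_n\ge\ell_n$, we obtain

$$\Delta_n\le\delta\,r_n^{\,b_1w_n}+Cr_n^2\sum_{k\ge n/2}k^{-3/2}=o(r_n^2).$$

By (3.2), $\operatorname{dist}(X_n,\mathcal M)\le r_n$ when $\tau_0$ is large. ∎

### 3.3. Proof of the Main Theorem

*Proof of Theorem 2.1.* Since $u_n\to\infty$, we have $m_n\to\infty$. For large $n$, Lemma 3.2 gives $\tau(n)\ge m_n\ge\tau_0$, and therefore $w_\tau L_\tau\ge w_{m_n}u_n$. Lemmas 3.2 and 3.3 now yield

$$\mathbb P\big(\operatorname{dist}(X_n,\mathcal M)>r_n\big)\le\frac{a_n}2+a_n^{\,c\,w_{m_n}}.$$

The right side is at most $a_n$ for large $n$, because $w_{m_n}\to\infty$. None of the estimates involves $X_1$. ∎

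For Remark 2.2(1), replace $\delta$ by $\min(\delta,\epsilon)$ and stop after Step 2, before A2 is used. For Remark 2.2(2), note that the step size enters only through (3.1). Under A3, with $\delta$ small, a constant step satisfies (3.1) as soon as $\eta(1-\eta b_2/2)\ge1/(2w_k)$. For Remark 2.2(3), there are infinitely many drop times, and all large ones have $f_\tau=-w_\tau<\mathfrak f^*$. Given $U$, the corresponding iterates $X_{\tau+1}=\phi_\tau$ are independent and uniform on $\mathfrak X$.

## 4. Optimality Proof

We work in the setting of Theorem 2.3. Section 4.1 shows that a successful schedule must keep leaving the minimizer even of a quadratic function. Section 4.2 bounds the time needed to come back, and Section 4.3 adds up these costs.

Choose the coordinates in the definition of symmetry, and $R>0$ with $B(0,4R)\subset\mathfrak X$. Write $x=(z,y)\in\mathbb C\times\mathbb R^{d-2}$ and $X_k=(Z_k,Y_k)$. We run the schedule on

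$$Q_\lambda(x)=\frac{\lambda|x|^2}{2\bar\eta},\qquad0<\lambda\le\tfrac12.$$

A gradient step then reads $X_{k+1}=t_kX_k+\sigma_k\psi_k$ with $t_k\in[1-\lambda,1]$. In particular, $Z_k\neq0$ almost surely. Call a time $k$ *far* if $|Z_k|\ge R$, and let $N_n$ be the number of far times up to $n$.

### 4.1. Many Excursions Are Needed

We identify angles with the circle $\mathbb T$, and integrate over $\mathbb T$ with respect to the uniform probability measure.

**Lemma 4.1.** *Let $W_{j+1}=W_j+V_j-V_j'$ in $\mathbb T$ for $1\le j<N$. Assume that $W_1$ and all $V_j,V_j'$ are independent, that $V_j$ and $V_j'$ have the same law, and that the law $\nu$ of $W_1$ is invariant under a half-turn. Let $I$ be an arc of measure $\varepsilon<1/2$. Then*

$$\int_{\mathbb T}\log\mathbb P\big(W_1,\dots,W_N\notin I+t\big)\,dt\ge-2\varepsilon N.$$

*Proof.* Put $E=\mathbb T\setminus I$, $p=1-\varepsilon$ and $M_j=W_j+V_j$. The function $h_j(v)=\mathbb P(v-V_j\in E)$ has integral $p$. For $\theta\in E$, let $\mathbb Q_\theta$ be the law of a modified walk started at $\theta$. In it, $V_j$ is drawn as before, and $V_j'$ is drawn conditionally on $M_j-V_j'\in E$.

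Suppose that $W_j$ is uniform on $E$ in the modified walk. Then $M_j$ has density $h_j/p$, so the conditioning is almost surely well defined. For bounded $g$, the expectation of $g(W_{j+1})$ is

$$\int_{\{h_j>0\}}\frac{h_j(v)}p\cdot\frac{\mathbb E\,(g\mathbf 1_E)(v-V_j)}{h_j(v)}\,dv=\frac1p\int_Eg.$$

So if $\theta$ is uniform on $E$, every $W_j$ is uniform on $E$.

Define $c(\theta)=-\sum_j\mathbb E_{\mathbb Q_\theta}\log h_j(M_j)\ge0$ for almost every $\theta\in E$, and set $c=0$ on $I$. By the preceding paragraph and the concavity of $-h\log h$,

$$\int_{\mathbb T}c=-\sum_{j<N}\int_{\mathbb T}h_j\log h_j\le-(N-1)\,p\log p\le(N-1)\varepsilon.$$

The density of $\mathbb Q_\theta$ with respect to the original walk from $\theta$ is $\prod_j\mathbf 1_E(W_{j+1})/h_j(M_j)$. Hence the original walk from $\theta$ stays in $E$ with probability at least $\mathbb E_{\mathbb Q_\theta}\prod_jh_j(M_j)\ge e^{-c(\theta)}$.

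The half-turn invariance gives $\nu(I+t)\le1/2$ for all $t$. By Fubini's theorem and Jensen's inequality, for almost every $t$,

$$\log\mathbb P\big(W_1,\dots,W_N\notin I+t\big)\ge\log\int_{E+t}e^{-c(\theta-t)}\nu(d\theta)\ge-2\nu(I+t)-2\int c(\theta-t)\,\nu(d\theta).$$

The integral of the right side over $t$ is at least $-2\varepsilon-2(N-1)\varepsilon$. ∎

**Lemma 4.2.** *For the objective $Q_\lambda$ and any arc $I$ of measure $\varepsilon<1/2$,*

$$\int_{\mathbb T}\mathbb P\big(\arg Z_k\notin I+t\text{ at every far time }k\le n\big)\,dt\ge\mathbb E\,e^{-2\varepsilon N_n}.$$

*Proof.* Let $\mathcal G$ be generated by $U$ and the radial data $(|Z_k|,Y_k)_{k\le n}$. It determines the function values, and hence the parameters and the restart times. It also determines the far times.

Attach an angular variable to each step: the new angle $\arg Z_{k+1}$ for a restart, and the increment $\arg Z_{k+1}-\arg Z_k$ for a gradient step. Treat the draw of $X_1$ as a restart. By rotation invariance of the Gaussian, the joint law of this variable and $(|Z_{k+1}|,Y_{k+1})$, given the past, depends only on $U$ and the earlier radial data. Consequently the angular variables are independent given $\mathcal G$.

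For a restart, the conditional law of the angle is invariant under a half-turn, because $\mathfrak X$ is symmetric. For a gradient step, the increment is zero if $\sigma_k=0$. Otherwise its conditional density is proportional to $e^{\kappa\cos\theta}$, with $\kappa=t_k|Z_k||Z_{k+1}|/\sigma_k^2\ge0$.

Let $\zeta$ be a standard Gaussian in the plane, and put $e(\theta)=(\cos\theta,\sin\theta)$ and $v_s(\theta)=e^{s\sqrt\kappa\cos\theta}$. Polar coordinates give

$$e^{\kappa+\kappa\cos\theta}=\mathbb E\exp\big(\sqrt\kappa\,\zeta\cdot(e(0)+e(\theta))\big)=\int_0^\infty se^{-s^2/2}\,(v_s*v_s)(\theta)\,ds.$$

Since $v_s$ is even, the law of each increment is a mixture of laws of differences $V-V'$ of two independent, identically distributed variables. We adjoin the mixing variables to $\mathcal G$. A sum of independent differences of this kind is again such a difference.

Split time into blocks at the restarts. Given $\mathcal G$, the blocks are independent, and the angles at the far times of each block form a walk as in Lemma 4.1. Summing that lemma over the blocks gives

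$$\int_{\mathbb T}\log\mathbb P\big(\arg Z_k\notin I+t\text{ at every far time }k\le n\mid\mathcal G\big)\,dt\ge-2\varepsilon N_n.$$

Apply Jensen's inequality in $t$ and take expectations. ∎

**Lemma 4.3.** *Under the hypothesis of Theorem 2.3(2), and for the objective $Q_\lambda$, we have $N_n/u_n\to\infty$ in probability.*

*Proof.* Divide $\mathbb T$ into $J\ge5$ equal arcs $I_1,\dots,I_J$. For each $i$, choose a closed ball $B_i$, with center $x_i$, in the interior of $\mathfrak X$ and inside $\{|z|\ge R,\ \arg z\in I_i\}$. Let $\chi_i$ be smooth, with values in $[0,1]$, supported in $B_i$ and equal to $1$ near $x_i$. The function

$$g_i=(1-\chi_i)\,Q_\lambda+\chi_i\,\big(|x-x_i|^2-1\big)$$

is smooth and satisfies A3, with global minimizer $x_i$.

Runs on $g_i$ and on $Q_\lambda$ that use the same random inputs coincide until they enter $B_i$. Hence

$$\mathbb P_{Q_\lambda}(X_1,\dots,X_n\notin B_i)\le\mathbb P_{g_i}(X_n\notin B_i)=O(a_n).$$

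Every closed arc of measure $2/J$ contains some $I_i$. Lemma 4.2 therefore gives $\mathbb E\,e^{-4N_n/J}=O(a_n)$. By Markov's inequality, $\mathbb P(N_n\le Ku_n)=O(a_n^{1-4K/J})$. For any $K$, this tends to zero if we take $J>4K$. ∎

### 4.2. Each Return Takes Time

Let $\mathcal F_m$ be generated by $U,X_1,\dots,X_m$.

**Lemma 4.4.** *Let $K\ge1$, and take the objective $Q_\lambda$ with $\lambda=1/(8K)$. For all large $k$, the following hold.*

1. *If $0\le k-m\le K\ell_k$, then $\mathbb P(|X_k|>r_k\mid\mathcal F_m)\ge1/2$ on the event that $m$ is far.*
2. *If $k\le K\ell_k$, then $\mathbb P(|X_k|>r_k)\ge1/2$.*

*Proof.* For $j\ge1$ and $\lambda\le1/2$,

$$\Big|\binom{-\lambda/2}j\Big|=\frac\lambda{2j}\prod_{i=1}^{j-1}\Big(1+\frac\lambda{2i}\Big)\le\frac\lambda{2j}(ej)^{1/4}.$$

For $0\le s<1$, Parseval's identity then gives

$$\int_{\mathbb T}|1+se^{i\theta}|^{-\lambda}d\theta=\sum_{j\ge0}\binom{-\lambda/2}j^2s^{2j}\le1+2\lambda^2.$$

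The same bound holds for $s>1$, because $|1+se^{i\theta}|=s|1+s^{-1}e^{-i\theta}|$. Conditioning on the length of a planar standard Gaussian $\zeta$, we obtain

$$\mathbb E|z+\sigma\zeta|^{-\lambda}\le e^{2\lambda^2}|z|^{-\lambda}\qquad\text{for all }z\ne0,\ \sigma\ge0.$$

Also $t_k^{-\lambda}\le(1-\lambda)^{-\lambda}\le e^{2\lambda^2}$, and $|z|^{-\lambda}$ is integrable over $\mathfrak X$. Thus, whichever case of (2.1) applies,

$$\mathbb E\big[|Z_{k+1}|^{-\lambda}\mid\mathcal F_k\big]\le e^{4\lambda^2}|Z_k|^{-\lambda}+C.$$

Iterate this from a far time $m$, where $|Z_m|^{-\lambda}\le R^{-\lambda}$. If $k-m\le K\ell_k$, Markov's inequality yields

$$\mathbb P(|X_k|\le r_k\mid\mathcal F_m)\le C'(1+K\ell_k)\,e^{4\lambda^2K\ell_k-\lambda\ell_k}=C'(1+K\ell_k)\,e^{-\lambda\ell_k/2}.$$

This tends to zero as $k\to\infty$, which proves part 1. For part 2, iterate from time $1$ without conditioning, using $\mathbb E|Z_1|^{-\lambda}<\infty$. ∎

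### 4.3. Proof of Theorem 2.3

Under the hypothesis of part 2, $\mathbb E N_n\le\sum_{k\le n}\mathbb P(|X_k|\ge R)=O(A_n)$ for the objective $Q_\lambda$. Lemma 4.3 gives $\mathbb E N_n/u_n\to\infty$, and part 2 follows.

Now assume the hypothesis of part 1, which implies that of part 2. Fix $K\ge1$ and take $\lambda=1/(8K)$. Since $a_k<1/2$ eventually, Lemma 4.4(2) forces $\ell_k<k/K$ for large $k$. As $K$ is arbitrary, $\ell_k=o(k)$. Lemma 4.3 and $N_n\le n$ also give $u_n=o(n)$.

It remains to bound $S_n$ from below. For large $n$, consider

$$D=\sum_{u_n\le k\le2n}\frac{\mathbf 1\{|X_k|>r_k\}}{u_n+\ell_k}.$$

The numbers $a_k/(u_n+\ell_k)$ are nonincreasing in $k$, and $S_n$ contains at least $n/2$ of them. So (2.4) gives

$$\mathbb E D\le3S_n. \tag{4.1}$$

Let $\mathcal E$ be the event that $[u_n,n]$ contains at least $Ku_n$ far times. By Lemma 4.3, $\mathbb P(\mathcal E)\ge1/2$ for large $n$. Let $T$ be the first far time $m\ge u_n$ with $\ell_m>u_n$.

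On $\mathcal E\cap\{T>n\}$, every far time $k\in[u_n,n]$ has $\ell_k\le u_n$ and $|X_k|\ge R>r_k$. Each contributes at least $1/(2u_n)$ to $D$, so $D\ge K/2$.

On $\{T=m\}$ with $m\le n$, let $m'$ be the first $k>m$ with $k-m>K\ell_k$. Since $\ell_k=o(k)$ and $m\ge u_n$ is large, $m'\le2m\le2n$. Lemma 4.4(1) gives

$$\mathbb E[D\mid\mathcal F_m]\ge\frac12\sum_{k=m}^{m'-1}\frac1{2\ell_k}\ge\frac{m'-m}{4\ell_{m'}}\ge\frac K4.$$

The two cases together give $\mathbb E D\ge\frac K4\mathbb P(\mathcal E)\ge K/8$. By (4.1), $\liminf S_n\ge K/24$. Since $K$ is arbitrary, $S_n\to\infty$. ∎

## 5. The Exact Rate for Decreasing Cutoffs

We now assume A3 and (2.5), with $x^*=0$ and $H=\nabla^2f(0)$. The proof in [5] bounds the probability of leaving $\Omega_n$ in one step from the worst starting point. The true exit rate is instead governed by the stationary variance of the linearized iteration, as is known for autoregressive processes [10].

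**Lemma 5.1.** *Given $X_n=x\in\Omega_n$, let $T$ be the first $j\ge1$ with $X_{n+j}\notin\Omega_{n+j}$. Then $\mathbb P(T=1)\to0$ uniformly in $x$. Moreover, for each $\varepsilon>0$ there is an integer $M$ such that, for all large $n$ and all $x\in\Omega_n$,*

$$\mathbb P(T=M)\le n^{-\alpha_c+\varepsilon},\qquad\mathbb P(T\le M)\ge n^{-\alpha_c-\varepsilon}.$$

*Proof.* Write $\|x\|=(x^\top Hx)^{1/2}$ and $\rho_n=c_0|\Omega_n|^{1/d}(\det H)^{1/(2d)}$. The $\|\cdot\|$-ball of radius $\rho_n$ has volume $|\Omega_n|$. The sets $\Omega_n$ shrink to $\{0\}$, and $f(x)-\mathfrak f^*=(\frac12+o(1))\|x\|^2$ as $x\to0$. Hence $\Omega_n$ lies between two $\|\cdot\|$-balls of radii $(1\pm o(1))\rho_n$. By (2.5),

$$\rho_n^2/\sigma_n^2=(\det H)^{1/d}\log n.$$

The matrix $P=I-\eta H$ has operator norm $s<1$ for $\|\cdot\|$. Fix $M$, and put $\xi=\sum_{j=0}^{M-1}P^{M-1-j}\sigma_{n+j}\psi_{n+j}$. Since $G(x)=Hx+o(|x|)$, on the event $\{T\ge M\}$ we have

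$$\|X_{n+M}-\xi\|\le(s^M+o(1))\rho_n,$$

where the $o(1)$ is deterministic and uniform in $x$.

The largest eigenvalue of the covariance of the Gaussian vector $H^{1/2}\xi$ is $(v_M+o(1))\sigma_n^2$, where

$$v_M=\max_i\ \mu_i\sum_{j=0}^{M-1}(1-\eta\mu_i)^{2j}\ \xrightarrow{M\to\infty}\ \frac1{\eta(2-\eta\mu_d)}.$$

Set $\alpha_M=(\det H)^{1/d}/(2v_M)$, so that $\alpha_M\to\alpha_c$. Comparison with the $\chi^2_1$ and $\chi_d^2$ tails gives $\mathbb P(\|\xi\|>t\rho_n)=n^{-t^2\alpha_M+o(1)}$ for each $t>0$. Therefore

$$\mathbb P(T=M)\le n^{-(1-s^M)^2\alpha_M+o(1)},\qquad\mathbb P(T\le M)\ge n^{-(1+s^M)^2\alpha_M+o(1)}.$$

Take $M=1$ for the first claim and $M$ large for the second. ∎

We also need a form of Chung's lemma [3].

**Lemma 5.2.** *Let $0<s<1$ and $c,C,t>0$. Suppose that $y_n\ge0$ and $y_{n+M}\le(1-cn^{-s})y_n+Cn^{-t}$ for large $n$. Then $y_n=O(n^{s-t})$. If the reverse inequality holds instead, then $\liminf n^{t-s}y_n>0$.*

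*Proof.* Put $z_n=n^{t-s}y_n$. In the first case, $z_{n+M}\le(1-\frac c2n^{-s})z_n+2Cn^{-s}\le\max(z_n,4C/c)$ for large $n$. In the second case, $z_n$ is eventually positive and $z_{n+M}\ge(1-2cn^{-s})z_n+\frac C2n^{-s}\ge\min(z_n,C/(4c))$. ∎

*Proof of Theorem 2.5.* Fix a small $\varepsilon>0$, take $M$ from Lemma 5.1, and put $q_n=\mathbb P(X_n\notin\Omega_n)$. Let $E_n$ be the event that $X_k\in\Omega_k$ for all $n-M<k\le n$, and let $e_n=1-\mathbb P(E_n)$. Then

$$q_n\le e_n\le q_{n-M+1}+\dots+q_n.$$

By Lemma 5.1, $\mathbb P(E_n\setminus E_{n+1})\le2n^{-\alpha_c+\varepsilon}$. The event $E_{n+1}\setminus E_n$ occurs when $X_{n-M+1}\notin\Omega_{n-M+1}$, the restart lands in the next sublevel set, and no exit occurs in the following $M-1$ steps. By the first claim of Lemma 5.1, its probability is at least $cn^{-\alpha}q_{n-M+1}$ for some $c>0$. Hence

$$e_{n+1}-e_n\le2n^{-\alpha_c+\varepsilon}-cn^{-\alpha}q_{n-M+1}.$$

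Summing $M$ consecutive inequalities gives $e_{n+M}\le(1-\frac c2n^{-\alpha})e_n+2Mn^{-\alpha_c+\varepsilon}$. Lemma 5.2 yields

$$q_n=O(n^{\alpha-\alpha_c+\varepsilon}). \tag{5.1}$$

In the other direction, an iterate outside its sublevel set stays outside for $M$ more steps with probability at least $1-Cn^{-\alpha}$. Together with Lemma 5.1, this gives

$$q_{n+M}\ge(1-Cn^{-\alpha})q_n+\tfrac12n^{-\alpha_c-\varepsilon}(1-q_n). \tag{5.2}$$

If $\alpha<\alpha_c$, the right side is at least $(1-(C+1)n^{-\alpha})q_n+\frac12n^{-\alpha_c-\varepsilon}$. Since $\varepsilon$ is arbitrary, Lemma 5.2 and (5.1) give $q_n=n^{\alpha-\alpha_c+o(1)}$. For large $\mathfrak c$, small $\epsilon$ and large $n$,

$$\tfrac12q_{n-1}\le\mathbb P(|X_n|>\epsilon)\le\mathbb P(|X_n|>\mathfrak c\,n^{-\alpha/d})\le q_n.$$

This proves part 1.

If $\alpha>\alpha_c$, take $\varepsilon<\alpha-\alpha_c$. From (5.2),

$$1-q_{n+M}\le\big(1-\tfrac12n^{-\alpha_c-\varepsilon}\big)(1-q_n)+Cn^{-\alpha}.$$

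By Lemma 5.2, $q_n\to1$. Since $X_{n+1}=\phi_n$ with probability at least $q_n$, part 2 follows. ∎

## 6. Conclusion and Future Directions

The two-stage iteration (2.1) needs neither the minimum value, nor the volumes of sublevel sets, nor bounds on the Hessian. With a rising cutoff it attains every pair of rates satisfying (2.2). On symmetric domains, feedback from the observed function values attains no further pair.

Several points are not settled here. The threshold $n_0$ depends on $f$, in particular through the volume fraction $q$ in (3.3), so the dimension-free rates do not remove the curse of dimensionality. Theorem 2.3 is not proved for $d=1$ or for domains without symmetry, and Theorem 2.5 leaves open the critical case $\alpha=\alpha_c$. It would also be useful to extend Theorem 2.1 to a large but finite variance above the cutoff, and to function values that are known only through sampling.
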